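\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\post}{\mu^{\mathbf y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\bn}{\mathbf n}

\title{Removing the Step-Size Bias and the Covariance Weight in Score-Based Sampling for Infinite-Dimensional Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior sampling for nonlinear inverse problems in a Hilbert space when the prior is known through a learned score. For a Langevin scheme, Baldassari et al.\ (2024) bounded a Fisher information weighted by a power $C^\alpha$, $\alpha>2$, of a trace class covariance. Their bound contains a step-size bias and decays as $N^{-1/2}$ after tuning. We give a corrected sampler whose averaged Fisher information after $N$ steps is at most $4\KL_0/(N\gamma)+23\varepsilon^2$. Here $\KL_0$ is the initial divergence, $\gamma$ is a fixed step size, and $\varepsilon^2$ is the mean-square score error. A step costs $O(1)$ score evaluations on average. The learned score need not be a gradient, the prior need not be Gaussian, and the likelihood may involve infinitely many modes. If the non-Gaussian part of the score is Lipschitz and the spectrum of $C$ satisfies a logarithmic summability condition, the bound holds for the \emph{unweighted} Fisher information, for which the Langevin scheme has no uniform rate. The main observation is that averaging line integrals along suitable Gaussian curves projects a vector field orthogonally onto gradients.
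\end{abstract}

\section{Introduction}

In many inverse problems the unknown is a function, and the data depend on it nonlinearly. The Bayesian solution is then a measure on a Hilbert space that is usually not log-concave \cite{stuart}. Score-based diffusion models (SDMs) \cite{song,pidstrigach} make it possible to learn the prior from examples, and the learned score can be combined with the likelihood in a Markov chain.

Without log-concavity, a standard way to measure the progress of such a chain is the relative Fisher information \cite{bcesz}. Sun et al.\ \cite{sun} bounded it for a Langevin algorithm with a learned prior, with constants that grow with the dimension. Baldassari et al.\ \cite{source} obtained a dimension-free version for their algorithm $\infty$-PMC-RED. That result has two main limitations. It contains a term proportional to the step size, so accuracy $\delta$ requires order $\delta^{-2}$ iterations. It also damps the $j$-th mode of the Fisher information by $\lambda_j^\alpha$, where $\lambda_j\to0$ and $\alpha>2$. This criterion does not bound the Kullback--Leibler (KL) divergence, even for a Gaussian target.

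In this work we remove the step-size term and, for suitably parametrized networks, the weight. To remove discretization bias one normally accepts or rejects moves according to a potential. A score network has no potential, because it is in general not a gradient. Integrating it along segments produces one, but the gradient of that potential involves the Jacobian of the score error, which need not be small. We integrate along random curves instead, chosen so that \emph{the gradient of the resulting potential is the orthogonal projection of the learned field onto gradients}. A projection cannot amplify the error.

\paragraph{Related Work} The closest result is Theorem 1 of \cite{source}, recalled in Section \ref{sec:red}. Later function-space analyses treat linear problems in continuous time \cite{linear} and annealed dynamics for Gaussian mixtures \cite{mix1,mix2}. Finite-dimensional guarantees with learned priors include \cite{sun,xuchi,wu,sahin}.

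Our chain is an inexact proximal sampler \cite{lst,ccsw}. The same auxiliary variable was used with Gaussian priors in \cite{titsias}. Chewi and Wibisono \cite{cw} proved an averaged $O(1/N)$ Fisher information bound for the exact proximal sampler on $\mathbb R^d$. For an $L$-smooth potential, they implemented it with $O(Ld\,\KL_0/\delta)$ proximal and value queries, or $\widetilde O(L\sqrt d\,\KL_0/\delta)$ proximal and gradient queries. The power of $d$ has since been lowered \cite{ccrz}, and $\delta^{-1+o(1)}$ queries are necessary when $d$ may grow \cite{cgll}. These upper bounds assume exact oracles. For the unweighted criterion in function space, both $d$ and $L$ are infinite, since $L$ includes the prior precision. Chewi and Wibisono also note the difficulty of propagating a Fisher information error of the inner step. The proof of our Theorem \ref{thm:main} does this directly.

Our correction step builds on first-order rejection sampling, due to Chen, Chewi, Daskalakis and Rakhlin \cite{fors}. They estimate a potential by line integrals along the Gaussian rotation of Maurey and Pisier \cite{pisier}, and clip the estimate. We rotate each mode at its own speed, and replace clipping by exact Poisson thinning as in \cite{beskos}. Exact Gaussian tilting is also the subject of \cite{tilt}. The Hermite calculus in Lemma \ref{lem:proj} is classical. To our knowledge, its use to control a non-gradient score error in Fisher information is new.

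\paragraph{Our Contribution}
\begin{itemize}
\item We define a function-space sampler that uses only the score network and the likelihood gradient. With the true score it is exactly reversible for the posterior (Section \ref{sec:method}).
\item We prove a dimension-free bound with no discretization term. In the setting of \cite{source}, it lowers the number of evaluations from $O(\delta^{-2})$ to $O(\delta^{-1})$, with no logarithmic factor. It needs no Gaussian prior, finite-rank likelihood, product initialization or uniform score accuracy (Theorem \ref{thm:main}).
\item The theorem covers every $\alpha\ge0$, under a summability condition. We deduce geometric convergence in KL for bounded perturbations of convex potentials, and an $O(\log N/N)$ bound without averaging (Corollary \ref{cor:kl} and Theorem \ref{thm:last}).
\item We show that $\infty$-PMC-RED admits no such bound in unweighted Fisher information, and that our score error term is optimal up to its constant (Section \ref{sec:ex}).
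\end{itemize}

\section{Background}

\subsection{The Bayesian Setting}

Let $H$ be a separable Hilbert space with orthonormal basis $(e_j)$, and write $x_j=\langle x,e_j\rangle$. We observe $\mathbf y=\mathcal A(X)+\mathbf b$, where $\mathcal A$ may be nonlinear and $\mathbf b$ is noise. With prior $\mu_0$ and negative log-likelihood $\Phi_0$, the posterior is $\post\propto e^{-\Phi_0}\mu_0$.

The diffusion model uses a trace class covariance $C$, with $Ce_j=\lambda_je_j$. After rescaling the norm, $0<\lambda_j\le1$. Diagonal operators act coordinatewise on arbitrary sequences, and a sequence outside $H$ has infinite norm. The letter $c$ denotes an absolute constant that may change from line to line.

\subsection{Formulation of $\infty$-PMC-RED}\label{sec:red}

Let $S_\theta=S_\theta(\tau,\cdot)$ be the score network at diffusion time $\tau$. The iteration of \cite{source} is
\begin{equation}\label{eq:red}
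X_{k+1}=X_k+\gamma\big(C^{\alpha-1}S_\theta(X_k)-C^\alpha\nabla\Phi_0(X_k)\big)+\sqrt{2\gamma}\,C^{\alpha/2}\xi_k,
\end{equation}
where the $\xi_k$ are independent sequences of i.i.d.\ standard Gaussians. The hypotheses there are the following. The prior is Gaussian and diagonal in $(e_j)$. The maps $\nabla\Phi_0$ and $S_\theta$ are Lipschitz, with constants $L_{\Phi_0}$ and $L_\tau$. The network has uniform error $\epsilon_\tau$. The likelihood depends on finitely many modes, and the initial law factorizes over the others. With $I_\alpha$ as in \eqref{eq:FI} below, the conclusion for the interpolated laws reads
\begin{equation}\label{eq:old}
\frac1{N\gamma}\int_0^{N\gamma}I_\alpha(\nu_t)\,dt\le\frac{4\KL(\nu_0\|\post)}{N\gamma}+A_0\gamma+A_1\tau^2+A_2\epsilon_\tau^2 .
\end{equation}
The constants are finite only if $\Tr(C^{\alpha-2})<\infty$.

\section{Score-Based Diffusion Priors and the Residual Force}

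\begin{assumption}\label{as:prior}
The prior is $\mu_0\propto e^{-\Psi}\mathcal N(0,C_{\mu_0})$, where $C_{\mu_0}$ is trace class and $C_{\mu_0}e_j=\mu_{0j}e_j$ with $\mu_{0j}>0$. The ratios $p_j=\lambda_j/\mu_{0j}$ are bounded. The functions $\Psi$ and $\Phi_0$ have Lipschitz gradients, and $\mu_0$ and $\post$ are normalizable.
\end{assumption}

Put $U=\Psi+\Phi_0$. The score of the prior at time zero is
\[
S_0(x)=-CC_{\mu_0}^{-1}x-C\nabla\Psi(x).
\]
Our sampler treats the reference measure $\mathcal N(0,C)$ exactly. The remaining learned and true forces are the sequences
\[
F(x)=\nabla\Phi_0(x)-C^{-1}\big(S_\theta(x)+x\big),\qquad F^0(x)=\nabla\Phi_0(x)-C^{-1}\big(S_0(x)+x\big).
\]
Thus $F_j^0=\partial_jU+\chi_jx_j$, where $\chi_j=\mu_{0j}^{-1}-\lambda_j^{-1}$. The logarithmic derivative of $\post$ along $e_j$ is
\[
\beta_j(x)=-x_j/\lambda_j-F_j^0(x).
\]

\begin{assumption}\label{as:lip}
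For some $s\in[0,1]$ and a known $L>0$, both $C^sF$ and $C^sF^0$ are $L$-Lipschitz maps from $H$ to $H$.
\end{assumption}

\begin{remark}\label{rem:s}
The hypotheses of \cite{source} give Assumption \ref{as:lip} with $s=1$ and $L=1+L_{\Phi_0}+\max\{L_\tau,\sup_jp_j\}$. The case $s=0$ holds when $C_{\mu_0}=C$ and $S_\theta(x)=-x-CN_\theta(x)$ for a Lipschitz network $N_\theta$ that learns $\nabla\Psi$. In neither case must $F$ be a gradient.
\end{remark}

\section{Our Method: $\infty$-PMC-Prox}\label{sec:method}

Fix $\alpha\ge0$ and $\gamma>0$. Let $Q$, $A$ and $\Gamma$ be diagonal, with entries
\[
q_j=\gamma\lambda_j^\alpha,\qquad a_j=1+q_j/\lambda_j,\qquad\Gamma_j=q_j/a_j=(\lambda_j^{-1}+q_j^{-1})^{-1}.
\]

\begin{assumption}\label{as:step}
With $\kappa_j=\lambda_j^{-2s}(1+\log^2a_j)$, the step size satisfies
\[
\mathcal T(\gamma):=\sum_j\Gamma_j\kappa_j\le\frac1{24L}.
\]
\end{assumption}

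\begin{remark}\label{rem:step}
This condition does not involve the target accuracy. For $\alpha\ge1$ it holds whenever
\[
\gamma\le\min\big\{1,\;\big(36L\,\Tr(C^{\alpha-2s})\big)^{-1}\big\},
\]
because then $a_j\le2$. For $s=1$ this uses the same trace as \eqref{eq:old}. For $s=0$ and any $\alpha\ge0$, dominated convergence gives $\mathcal T(\gamma)\to0$ as $\gamma\to0$, provided $\sum_j\lambda_j\log^2\lambda_j<\infty$. This covers $\lambda_j=j^{-p}$ for every $p>1$.
\end{remark}

Let $\omega(t)=[\pi t(1+\log^2t)]^{-1}$, a probability density on $(0,\infty)$. Set
\[
D_j=2L+L\lambda_j^{-2s}\int_0^\infty\frac{a_j^2e^{-2a_jt}}{\omega(t)}\,dt,\qquad\sigma_j=(\Gamma_j^{-1}-D_j)^{-1}.
\]
Lemma \ref{lem:env} shows that $\Gamma_j\le\sigma_j\le2\Gamma_j$. Let $\Sigma=\mathrm{diag}(\sigma_j)$ and $\Gs=\mathcal N(0,\Sigma)$. We join $u$ to $u'$ by the curve
\begin{equation}\label{eq:curve}
u_t=e^{-tA}u+(I-e^{-2tA})^{1/2}u',\qquad t>0,
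\end{equation}
and write $\dot u_t$ for its coordinatewise derivative. One iteration from $X_k$ has three parts.

\begin{enumerate}
\item \emph{Noising.} Set $Z_k=X_k+Q^{1/2}\xi_k$. Only $A^{-1}Z_k$ is used, and it lies in $H$ almost surely.
\item \emph{Centering.} Starting from $m^0=X_k$, iterate $m^{i+1}=A^{-1}Z_k-\Gamma F(m^i)$ until $L\|m^{i+1}-m^i\|^2\le1/3$. Set $\bar m=m^i$, $m=m^{i+1}$ and $v(u)=F(m+u)-F(\bar m)$.
\item \emph{Correction.} Draw $u\sim\Gs$. Draw a Poisson process of points $(t,u')$ with intensity $2\Lambda\,dt\,\Gs(du')$, where
\[
\Lambda=L\omega(t)\big(\|u\|^2+\|u'\|^2+\|m-\bar m\|^2\big)+\frac{L}{2\omega(t)}\|C^{-s}\dot u_t\|^2 .
\]
Each point independently rejects $u$ with probability $(\Lambda-\langle v(u_t),\dot u_t\rangle)/(2\Lambda)$. If no point rejects, set $X_{k+1}=m+u$. Otherwise repeat the correction.
\end{enumerate}

We count evaluations of $F$, each of which is one call to the network and one to $\nabla\Phi_0$. Drawing the Poisson points requires none. The first centering move is a damped Langevin step:
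\begin{equation}\label{eq:first}
m^1-m^0=G(X_k)+A^{-1}Q^{1/2}\xi_k,\qquad G(x):=(A^{-1}-I)x-\Gamma F(x),
\end{equation}
and $G=\gamma A^{-1}(C^{\alpha-1}S_\theta-C^\alpha\nabla\Phi_0)$ is $A^{-1}$ times the drift increment in \eqref{eq:red}.

\subsection{The KL Divergence and the Fisher Information}

Let $\nu\ll\post$ have density $\rho$, so that $\KL(\nu\|\post)=\int\log\rho\,d\nu$. Call $\rho$ \emph{weakly differentiable} if, for each $n$ and almost every $(x_j)_{j>n}$, it belongs to $W^{1,1}_{\rm loc}(\mathbb R^n)$ as a function of $(x_j)_{j\le n}$. In that case define
\begin{equation}\label{eq:FI}
I_\alpha(\nu)=\sum_j\lambda_j^\alpha\int|\partial_j\log\rho|^2\,d\nu=\int\big\|C^{\alpha/2}\nabla\log\rho\big\|^2\,d\nu .
\end{equation}
For all other $\nu$, set $I_\alpha(\nu)=\infty$. The unweighted Fisher information $I_0$ dominates every $I_\alpha$.

\subsection{Theoretical Convergence Analysis}

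Let $\nu_k$ be the law of $X_k$ and $\KL_k=\KL(\nu_k\|\post)$. Let $m$ be the center at iteration $k$, and let $u\sim\Gs$ be independent of it. We measure the score error in mean square at the proposals:
\[
\varepsilon_k^2=\E\big\|C^{\alpha/2-1}(S_\theta-S_0)(m+u)\big\|^2,\qquad\varepsilon^2=\frac1N\sum_{k<N}\varepsilon_k^2 .
\]
This includes both the network error and the mismatch due to $\tau>0$. Each $\varepsilon_k$ is at most
\[
\varepsilon_\infty:=\sup_x\|C^{\alpha/2-1}(S_\theta-S_0)(x)\|.
\]

\begin{theorem}[Convergence bound of $\infty$-PMC-Prox]\label{thm:main}
Let Assumptions \ref{as:prior}--\ref{as:step} hold, and let $\KL_0$ and $\varepsilon$ be finite. For every $k<N$,
\begin{equation}\label{eq:onestep}
I_\alpha(\nu_{k+1})\le\frac{4(\KL_k-\KL_{k+1})}{\gamma}+23\,\varepsilon_k^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\frac1N\sum_{k=1}^NI_\alpha(\nu_k)\le\frac{4\,\KL(\nu_0\|\post)}{N\gamma}+\underbrace{23\,\varepsilon^2}_{\text{Score Error}} .
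\end{equation}
The expected number of evaluations of $F$ in these $N$ iterations is at most
\[
c\,(N+\KL_0+N\gamma\varepsilon^2)+\E\log\big(1+L\|G(X_0)\|^2\big).
\]
If $S_\theta=S_0$, the chain is reversible with respect to $\post$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
The correction accepts $u$ with probability $e^{-M(u)-V(u)}$, where $M$ is an explicit quadratic and $V$ is the averaged line integral of $v$ along \eqref{eq:curve}. The map $v\mapsto\nabla V$ is an orthogonal projection. So the accepted law differs from the posterior conditioned on $Z_k$ only through the projected score error. Integration by parts then writes the relative score of $\nu_{k+1}$ in terms of this error and the conditional mean of $Z_k-X_{k+1}$. The chain rule for entropy bounds the latter by the decrease in KL. Appendix \ref{app:main} contains the full proof.
\end{proof}

Fisher information is convex. Hence, for $N\ge4\KL_0/(\gamma\delta)$, an iterate chosen uniformly at random has a law with $I_\alpha\le\delta+23\varepsilon^2$. By Remarks \ref{rem:s} and \ref{rem:step}, this applies both in the setting of \cite{source} and, when $s=0$, to $I_0$. We next spell out the comparison with \eqref{eq:old}.

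\begin{corollary}[Gaussian priors]\label{cor:gauss}
Let Assumptions \ref{as:prior}--\ref{as:step} hold with $s=1$, $\alpha\ge2$, $\Psi=0$ and $\Phi_0$ bounded below, and let $\KL_0<\infty$. Let $\tau\le1$, and suppose $\sup_x\|S_\theta(x)-S(\tau,x)\|\le\epsilon_\tau$, where
\[
S(\tau,x)=-C\big(e^{-\tau}C_{\mu_0}+(1-e^{-\tau})C\big)^{-1}x
\]
is the score at time $\tau$. There is a constant $B$, depending only on $C$, $C_{\mu_0}$ and $\post$, such that whenever $6BN\gamma\tau^2\le1$,
\[
\frac1N\sum_{k=1}^NI_\alpha(\nu_k)\le\frac{4\KL_0}{N\gamma}+46B(1+\KL_0)\tau^2+92\,\epsilon_\tau^2 .
\]
If $C=C_{\mu_0}$, one can take $B=0$.
\end{corollary}

\begin{remark}
The proof of \eqref{eq:old} treats the mismatch $S(\tau,x)-S_0(x)$ as $O(\tau)$ uniformly in $x$. Given such a bound, \eqref{eq:main} applies directly for all $N$. The mismatch is in fact linear in $x$, so we also control the second moment of the chain. This is the reason for the restriction on $N$. At the largest allowed horizon, the first term is already of order $\tau^2$.
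\end{remark}

Small exponents matter for convergence in KL. Take $\post=\mathcal N(0,C)$ and shift it by $\sqrt{\lambda_j}\,e_j$. The shifted law has KL divergence $1/2$ and $I_\alpha=\lambda_j^{\alpha-1}$. So $I_\alpha$ cannot bound KL when $\alpha>1$. For $\alpha\le1$ it can.

\begin{corollary}[Convergence in KL]\label{cor:kl}
Let Assumptions \ref{as:prior}--\ref{as:step} hold with $\alpha\le1$ and $C_{\mu_0}=C$. Suppose that $U$ is a convex function plus a function of oscillation at most $b$. Then
\[
\KL_N\le\big(1+\tfrac12\gamma e^{-b}\big)^{-N}\KL_0+12\,e^b\varepsilon_\infty^2 .
\]
\end{corollary}

For example, this applies when $\Psi$ and $\mathcal A$ are bounded and the noise is Gaussian. For general $U$, the averaging in \eqref{eq:main} can still be removed at almost the same rate in $N$.

\begin{theorem}[A bound without averaging]\label{thm:last}
Let Assumptions \ref{as:prior}--\ref{as:step} hold, let $d\nu_0/d\post\le e^K$, and put $\mathcal K=1+K+N\gamma\varepsilon_\infty^2$. For $N\ge2$,
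\[
I_\alpha(\nu_N)\le c\,\frac{\mathcal K(\mathcal K+\log N)}{N\gamma}.
\]
\end{theorem}

These three statements are proved in Appendix \ref{app:cons}.

\section{Stylized Examples}\label{sec:ex}

\paragraph{One observed mode} Let $H$ be infinite-dimensional, $\nu_0=\mu_0=\mathcal N(0,C)$, $S_\theta=S_0$ and $\Phi_0(x)=(1-x_j)^2/2$. Then $s=0$, $L=1$ and $\KL_0\le\int\Phi_0\,d\mu_0\le1$. If $\sum_i\lambda_i\log^2\lambda_i<\infty$, Theorem \ref{thm:main} bounds the average of $I_0$ by $4/(N\gamma)$, with $\gamma$ independent of $j$. No tuning of \eqref{eq:red} achieves this.

\begin{proposition}
In this example, for all $\alpha>0$, $\gamma>0$ and $k\ge1$, the law $\tilde\nu_k$ of the $k$-th iterate of \eqref{eq:red} satisfies $\liminf_{j\to\infty}I_0(\tilde\nu_k)\ge1$.
\end{proposition}

\begin{proof}
The modes are independent Gaussians. For $i\ne j$, the variance of mode $i$ divided by $\lambda_i$ obeys $r_{k+1}=(1-h)^2r_k+2h$, with $h=\gamma\lambda_i^{\alpha-1}$ and $r_0=1$. Hence $r_k\ge1+h^2$. If $\alpha\le1$, this is at least $1+\gamma^2$ for all $i\neq j$. By Kakutani's theorem $\tilde\nu_k$ is then singular to $\post$, and $I_0=\infty$.

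If $\alpha>1$ and $I_0(\tilde\nu_k)<\infty$, then
\[
\int\partial_j\log\frac{d\tilde\nu_k}{d\post}\,d\tilde\nu_k=\int\big((1+\lambda_j^{-1})x_j-1\big)\,d\tilde\nu_k=-\big(1-\gamma\lambda_j^{\alpha-1}(1+\lambda_j)\big)^k .
\]
The right side tends to $-1$ as $j\to\infty$, and Jensen's inequality concludes.
\end{proof}

\paragraph{Two priors with the same network} Let $C_{\mu_0}=C$, $\Phi_0=0$ and $\Psi_\pm(x)=\pm\epsilon\lambda_1^{-\alpha/2}x_1$. The network $S_\theta(x)=-x$ has $\varepsilon_\infty=\epsilon$ for both priors, so a sampler cannot distinguish them. For any $\nu$, the two fields $C^{\alpha/2}\nabla\log(d\nu/d\post_\pm)$ differ by $2\epsilon e_1$. By the triangle inequality, $I_\alpha(\nu)\ge\epsilon^2$ for at least one of the two posteriors. So for no sampler can the constant $23$ in \eqref{eq:main} be replaced by a number below $1$.

\section{Discussion and Conclusion}

A learned score that is not a gradient can drive a function-space sampler with no discretization bias. This gives the rate $O(1/N)$ in the setting of \cite{source}, and extends the guarantee to non-Gaussian priors, general Lipschitz likelihood gradients and the unweighted Fisher information.

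Several limitations remain. The sampler needs a global Lipschitz bound $L$. For $\alpha<2$ the score error is measured in a stronger norm than that of $H$, which the second example shows to be necessary. Our cost counts evaluations only, and we have not tested the method numerically. The admissible step size depends on a trace, so for isotropic finite-dimensional targets with exact gradients, \cite{cw,ccrz} have a better dependence on dimension. Finally, small Fisher information alone does not certify the weights of well-separated modes. That requires further structure, such as the hypothesis of Corollary \ref{cor:kl}.

\begin{thebibliography}{99}\small
\bibitem{source} L.~Baldassari, A.~Siahkoohi, J.~Garnier, K.~S{\o}lna, M.~V.~de Hoop. Taming score-based diffusion priors for infinite-dimensional nonlinear inverse problems. arXiv:2405.15676, 2024.
\bibitem{stuart} A.~M.~Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numerica} 19, 2010.
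\bibitem{song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
\bibitem{pidstrigach} J.~Pidstrigach, Y.~Marzouk, S.~Reich, S.~Wang. Infinite-dimensional diffusion models. \emph{JMLR} 25, 2024.
\bibitem{bcesz} K.~Balasubramanian, S.~Chewi, M.~A.~Erdogdu, A.~Salim, M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem{sun} Y.~Sun, Z.~Wu, Y.~Chen, B.~T.~Feng, K.~L.~Bouman. Provable probabilistic imaging using score-based generative priors. \emph{IEEE Trans.\ Comput.\ Imaging} 10, 2024.
\bibitem{linear} L.~Baldassari, J.~Garnier, K.~S{\o}lna, M.~V.~de Hoop. Preconditioned Langevin dynamics with score-based generative models for infinite-dimensional linear Bayesian inverse problems. NeurIPS, 2025.
\bibitem{mix1} L.~Baldassari, J.~Garnier, K.~S{\o}lna, M.~V.~de Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449, 2026.
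\bibitem{mix2} L.~Baldassari, J.~Garnier, K.~S{\o}lna, M.~V.~de Hoop. Dimension-uniform discretization analysis of preconditioned annealed Langevin dynamics for multimodal Gaussian mixtures. arXiv:2605.16473, 2026.
\bibitem{xuchi} X.~Xu, Y.~Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. NeurIPS, 2024.
\bibitem{wu} Z.~Wu et al. Principled probabilistic imaging using diffusion models as plug-and-play priors. NeurIPS, 2024.
\bibitem{sahin} M.~B.~Sahin, A.~E.~Tanriverdi, B.~Sharif, A.~Hashemi. Variance reduction for non-log-concave sampling with applications to inverse problems. arXiv:2606.16257, 2026.
\bibitem{lst} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim, A.~Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
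\bibitem{titsias} M.~K.~Titsias, O.~Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J.\ R.\ Stat.\ Soc.\ B} 80, 2018.
\bibitem{cw} S.~Chewi, A.~Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.
\bibitem{ccrz} F.~Chen, S.~Chewi, A.~Rakhlin, M.~S.~Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
\bibitem{cgll} S.~Chewi, P.~Gerber, H.~Lee, C.~Lu. Fisher information lower bounds for sampling. ALT, 2023.
\bibitem{fors} F.~Chen, S.~Chewi, C.~Daskalakis, A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206, 1986.
\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~O.~Roberts. Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli} 12, 2006.
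\bibitem{tilt} \emph{The dimension-free query complexity of exact Gaussian tilting}. arXiv:2612.35381, 2026.
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{nh} T.~Nishiyama, Y.~Hasegawa. Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790, 2025.
\end{thebibliography}

\appendix

\section{Proof of the Convergence Theorem}\label{app:main}

\subsection{Measure-Theoretic Tools}

We use the chain rule, convexity and data processing for KL. We also use the entropy inequality
\begin{equation}\label{eq:DV}
\int f\,d\nu\le\KL(\nu\|\mu)+\log\int e^f\,d\mu .
\end{equation}
A \emph{test field} $\phi=(\phi_j)$ has finitely many nonzero components, each a $C_b^1$ function of finitely many coordinates.

\begin{lemma}\label{lem:dual}
Let $\nu\ll\post$ and $\beta_j\in L^1(\nu)$ for all $j$. Suppose that every test field satisfies
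\[
\Big|\sum_j\lambda_j^{\alpha/2}\int(\partial_j\phi_j+\beta_j\phi_j)\,d\nu\Big|\le B\,\|\phi\|_{L^2(\nu;H)} .
\]
Then $I_\alpha(\nu)\le B^2$.
\end{lemma}

\begin{proof}
By the Riesz theorem there is $g\in L^2(\nu;H)$, of norm at most $B$, such that
\[
\int\big(\partial_j\varphi+(\beta_j+\lambda_j^{-\alpha/2}g_j)\varphi\big)\,d\nu=0
\]
for all $j$ and all cylindrical $\varphi\in C^1_b$. Take $j\le n$ and $\varphi=\varphi_1(x_{\le n})\varphi_2(x_{>n})$. Varying $\varphi_2$, and then $\varphi_1$ in a countable dense subset of $C_c^1$, gives the same identity for almost every conditional law given $x_{>n}$.

The conditional density $p$ of $\post$ is positive and $C^1$, with $\partial_j\log p=\beta_j$. That of $\nu$ is proportional to $\rho p$. Hence $\partial_j(\rho p)=(\beta_j+\lambda_j^{-\alpha/2}g_j)\rho p$ in distributions. So $\rho$ is weakly differentiable and $\lambda_j^{\alpha/2}\partial_j\rho=g_j\rho$.
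\end{proof}

\begin{lemma}\label{lem:lsi}
Let $\mu$ be equivalent to a product of nondegenerate Gaussians on the coordinates. Suppose that for every $n$, almost every conditional law given $x_{>n}$ has density $e^{-W_1-W_2}$, where $W_1-\frac12\sum_{j\le n}x_j^2/\ell_j$ is convex and $W_2$ has oscillation at most $b$. If $\KL(\nu\|\mu)<\infty$ and $\rho=d\nu/d\mu$ is weakly differentiable, then
\[
\KL(\nu\|\mu)\le\frac{e^b}2\sum_j\ell_j\int|\partial_j\log\rho|^2\,d\nu .
\]
\end{lemma}

\begin{proof}
On $\mathbb R^n$ this is the Bakry--\'Emery criterion combined with the Holley--Stroock perturbation lemma \cite[Chapter 5]{bgl}. Apply it to the conditional laws. By the chain rule, it remains to show that $\int\rho_n\log\rho_n\,d\mu\to0$, where $\rho_n=\E_\mu[\rho\mid x_{>n}]$. The tail $\sigma$-field is trivial under $\mu$, so $\rho_n\to1$ almost surely by reverse martingale convergence. The bounds $-e^{-1}\le\rho_n\log\rho_n\le\E_\mu[\rho\log\rho\mid x_{>n}]$ give uniform integrability.
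\end{proof}

\subsection{Lemmas}

In this subsection we fix $(X_k,Z_k)$. Assumption \ref{as:step} gives $L\Gamma_j\lambda_j^{-2s}\le1/24$, so $\Gamma F$ is $\frac1{24}$-Lipschitz. The centering therefore terminates and determines $m$ and $\bar m$.

Let $u,u'$ be independent with law $\Gs$, and put $b_j=a_j\sigma_j$. A direct computation from \eqref{eq:curve} shows that $u_t\sim\Gs$, that $\dot u_t$ is independent of $u_t$, and that
\begin{equation}\label{eq:cov}
\E\,\dot u_{t,j}^2=\frac{\sigma_ja_j^2}{e^{2a_jt}-1},\qquad\E[u_j\dot u_{t,j}]=-b_je^{-a_jt}.
\end{equation}
Define $M(u)=\iint\Lambda\,dt\,\Gs(du')$.

\begin{lemma}[Envelope]\label{lem:env}
We have $\Gamma_j\le\sigma_j\le2\Gamma_j$, and hence $q_j\le b_j\le2q_j$. Moreover,
\[
|\langle v(u_t),\dot u_t\rangle|\le\Lambda,\qquad M(u)=\tfrac12\sum_jD_ju_j^2+\mathrm{const},\qquad\int M\,d\Gs\le1 .
\]
\end{lemma}

\begin{proof}
We have $\int_0^\infty\frac{r\,dr}{e^{2r}-1}=\frac{\pi^2}{24}<0.42$ and
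\[
\int_0^\infty\frac{r\log^2r}{e^{2r}-1}\,dr\le\frac12\int_0^1\log^2r\,dr+\int_0^\infty\frac{r^2\,dr}{e^{2r}-1}<1.31 .
\]
Substituting $r=at$ and using $\log^2(r/a)\le2\log^2r+2\log^2a$ gives
\begin{equation}\label{eq:log}
\int_0^\infty\frac{a^2}{e^{2at}-1}\,\frac{dt}{\omega(t)}\le10(1+\log^2a).
\end{equation}
Thus $D_j\le12L\kappa_j$ and $\Gamma_jD_j\le1/2$, which proves the bounds on $\sigma_j$.

Next,
\[
|\langle v(u_t),\dot u_t\rangle|\le L\|u_t+m-\bar m\|\,\|C^{-s}\dot u_t\|\le\Lambda,
\]
by Young's inequality and $\|u_t\|^2\le\|u\|^2+\|u'\|^2$. The mean of $\dot u_{t,j}^2$ over $u'$ is $a_j^2e^{-2a_jt}u_j^2$ plus a term independent of $u$. This gives the form of $M$. Finally, by \eqref{eq:cov} and \eqref{eq:log},
\[
\int M\,d\Gs\le\tfrac13+2L\,\Tr\Sigma+5L\sum_j\sigma_j\kappa_j\le\tfrac13+14L\mathcal T(\gamma)<1 .\qedhere
\]
\end{proof}

For a measurable field $f$ such that $\|C^sf(u)\|$ grows at most linearly, define
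\[
\Hh f(u)=-\iint\langle f(u_t),\dot u_t\rangle\,dt\,\Gs(du'),\qquad\|f\|_b^2=\sum_jb_j\int f_j^2\,d\Gs .
\]
As in Lemma \ref{lem:env}, the integral converges absolutely and is bounded by a multiple of $1+M(u)$. This Gaussian quadratic form has moments of all orders.

\begin{lemma}[Projection onto gradients]\label{lem:proj}
The function $\Hh f$ has mean zero under $\Gs$.
\begin{itemize}
\item[(a)] If $\|f\|_b<\infty$, then $\Hh f$ is weakly differentiable and $\|\nabla\Hh f\|_b\le\|f\|_b$.
\item[(b)] If $W\in L^2(\Gs)$ is $C^1$ along each $e_j$ and $f_j=\partial_jW$, then $\Hh f=W-\int W\,d\Gs$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(h_\bn)$ be the orthonormal Hermite basis of $L^2(\Gs)$, indexed by finitely supported multi-indices, and put $a(\bn)=\sum_ja_jn_j$. We use the standard identities
\[
\partial_jh_\bn=\sqrt{n_j/\sigma_j}\;h_{\bn-\mathbf 1_j},\qquad\E[h_\bn(u)\mid u_t]=e^{-a(\bn)t}h_\bn(u_t).
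\]
The first shows that the fields $\nabla h_\bn/\sqrt{a(\bn)}$, $\bn\ne0$, are orthonormal for the inner product $\langle\cdot,\cdot\rangle_b$ associated with $\|\cdot\|_b$.

Gaussian integration by parts, conditionally on $u_t$, together with \eqref{eq:cov} gives
\[
\E[h_\bn(u)\dot u_{t,j}\mid u_t]=-b_je^{-a_jt}\,\E[\partial_jh_\bn(u)\mid u_t]=-b_je^{-a(\bn)t}\,\partial_jh_\bn(u_t).
\]
Multiply by $-f_j(u_t)$, sum over $j$, take expectations and integrate in $t$. We obtain $\int\Hh f\,d\Gs=0$ and
\begin{equation}\label{eq:coef}
\int h_\bn\,\Hh f\,d\Gs=\frac{\langle f,\nabla h_\bn\rangle_b}{a(\bn)},\qquad\bn\ne0 .
\end{equation}

For (a), Bessel's inequality gives $\sum_\bn a(\bn)\big(\int h_\bn\Hh f\,d\Gs\big)^2\le\|f\|_b^2$. So the Hermite series of $\Hh f$ converges in $L^2(\Gs)$, and its gradient converges in $\|\cdot\|_b$ to a field of norm at most $\|f\|_b$. A subsequence converges in $W^{1,2}_{\rm loc}$ on almost every finite-dimensional slice, which gives weak differentiability.

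For (b), one-dimensional integration by parts gives $\langle\nabla W,\nabla h_\bn\rangle_b=a(\bn)\int Wh_\bn\,d\Gs$. Insert this in \eqref{eq:coef}.
\end{proof}

Let $\widehat R$ be the conditional law of $X_{k+1}$ given $(X_k,Z_k)$. We identify laws of $x$ with laws of $u=x-m$.

\begin{lemma}[Accepted law]\label{lem:acc}
With $V=\Hh v$, we have $\widehat R\propto e^{-M-V}\Gs$ and $\widehat R\le e\,\Gs$. The correction uses at most $2e$ evaluations of $F$ in expectation.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:env}, the rejection probabilities lie in $[0,1]$. Given $u$, the number of rejecting points is Poisson with mean $M(u)+V(u)\ge0$. So $u$ is accepted with probability $e^{-M(u)-V(u)}\le1$. By Jensen's inequality and Lemmas \ref{lem:env} and \ref{lem:proj}, the mean of this probability is at least $e^{-1}$. One attempt has $2\int M\,d\Gs\le2$ points on average, and Wald's identity gives the cost.
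\end{proof}

Let $\mathsf K(x,\cdot)=\bigotimes_j\mathcal N(x_j,q_j)$ be the noising kernel. Let $R_z$ be the conditional law of $x$ given $z$ under $\post\otimes\mathsf K$. Put $r=F-F^0=-C^{-1}(S_\theta-S_0)$ and
\[
E^2=\int\|C^{\alpha/2}r(m+u)\|^2\,\Gs(du),
\]
so that $\varepsilon_k^2=\E[E^2]$.

\begin{lemma}[Comparison with the exact step]\label{lem:comp}
Suppose $\nu_k\ll\post$ and $\varepsilon_k<\infty$. Almost surely, with $z=Z_k$ and $w=\Hh[r(m+\cdot)]$, we have $\widehat R\propto e^{-w}R_z$ and
\[
\sum_jq_j\int|\partial_jw|^2\,d\widehat R\le2e\gamma E^2,\qquad\KL(\widehat R\|R_z)\le3\gamma E^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Identifying $R_z$.} By Bayes' rule, $R_z$ is the product of the one-dimensional laws proportional to
\[
\exp\Big(-\frac{x_j^2}{2\mu_{0j}}-\frac{(x_j-z_j)^2}{2q_j}\Big),
\]
reweighted by $e^{-U}$. Since $m=A^{-1}z-\Gamma F(\bar m)$, the $j$-th factor is proportional to $e^{-g_j(u_j)}\mathcal N(0,\sigma_j)$, where
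\[
g_j(u_j)=\tfrac12(D_j+\chi_j)u_j^2+l_ju_j,\qquad l_j=\chi_jm_j-F_j(\bar m).
\]
The linear map $C^s(F^0-\nabla U)$ is Lipschitz, so $\sup_j\lambda_j^s|\chi_j|<\infty$ and $C^sl\in H$. As $\sum_j\sigma_j\kappa_j<\infty$, it follows that
\[
\sum_j\sigma_j(D_j+|\chi_j|)<\infty,\qquad\sum_j\sqrt{\sigma_j}\,|l_j|<\infty .
\]
Hence $\sum_jg_j$ converges absolutely in $L^2(\Gs)$. By Kakutani's theorem the product is equivalent to $\Gs$, with density proportional to $e^{-\sum_jg_j}$. Therefore $R_z\propto e^{-M-W}\Gs$, where
\[
W(u)=U(m+u)+\sum_j\big(\tfrac12\chi_ju_j^2+l_ju_j\big).
\]
We have $W\in L^2(\Gs)$, because $U$ grows at most quadratically, and
\[
\partial_jW=F_j^0(m+u)-F_j(\bar m)=v_j(u)-r_j(m+u).
\]
By Lemma \ref{lem:proj}(b) and linearity, $V=W+w+\mathrm{const}$. So $\widehat R\propto e^{-w}R_z$.

\emph{Step 2: The gradient bound.} By Lemmas \ref{lem:env}, \ref{lem:proj}(a) and \ref{lem:acc},
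\[
\sum_jq_j\int|\partial_jw|^2\,d\widehat R\le e\|\nabla w\|_b^2\le e\|r(m+\cdot)\|_b^2\le2e\gamma E^2 .
\]

\emph{Step 3: The entropy bound.} The logarithmic derivative of $R_z$ along $e_j$ is
\begin{equation}\label{eq:logder}
\beta_j(x)+\frac{z_j-x_j}{q_j}=-\frac{x_j-z_j/a_j}{\Gamma_j}-F_j^0(x).
\end{equation}
For finitely supported $h$,
\[
\langle F^0(x+h)-F^0(x),h\rangle\ge-L\|C^{-s}h\|^2\ge-\tfrac1{24}\|\Gamma^{-1/2}h\|^2 .
\]
Since $\Gamma_j\le q_j$, the measure $R_z$ satisfies the hypothesis of Lemma \ref{lem:lsi} with $\ell_j=\frac{24}{23}q_j$ and $b=0$.

The divergence $\KL(\widehat R\|R_z)$ is finite because $w\in L^1(\widehat R)$. On almost every slice $w$ is locally bounded, since $|V|\le M$ and $W$ is continuous there. So $e^{-w}$ is weakly differentiable. Lemma \ref{lem:lsi} and Step 2 give $\KL(\widehat R\|R_z)\le\frac{12}{23}\cdot2e\gamma E^2\le3\gamma E^2$.
\end{proof}

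\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: Entropy balance} Assume inductively that $\KL_k<\infty$. Let $J_k'$ be the law of $(X_{k+1},Z_k)$, and put
\[
d_k=\KL(J_k'\,\|\,\nu_{k+1}\otimes\mathsf K),\qquad\eta_k=\E\,\KL(\widehat R\|R_{Z_k})\le3\gamma\varepsilon_k^2 .
\]
Apply the chain rule to $\KL(J_k'\|\post\otimes\mathsf K)$, conditioning first on $x$ and then on $z$. The law of $X_{k+1}$ given $Z_k$ is a mixture of the laws $\widehat R$. So convexity and data processing give
\begin{equation}\label{eq:balance}
\KL_{k+1}+d_k\le\KL(\nu_k\mathsf K\|\post\mathsf K)+\eta_k\le\KL_k+\eta_k .
\end{equation}
In particular $\KL_{k+1}$ and $d_k$ are finite.

\paragraph{Step 2: The backward noise} Let $\zeta=Q^{-1/2}(Z_k-X_{k+1})$. Under $\nu_{k+1}\otimes\mathsf K$, this is a standard Gaussian sequence independent of $x$. Apply \eqref{eq:DV} to $t\langle\phi(x),\zeta\rangle-t^2\|\phi(x)\|^2/2$ and optimize over $t\in\mathbb R$. Apply it also to $\zeta_j^2/4$. This yields
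\begin{equation}\label{eq:zeta}
|\E\langle\phi(X_{k+1}),\zeta\rangle|\le\sqrt{2d_k}\,\|\phi\|_{L^2(\nu_{k+1};H)},\qquad\E\zeta_j^2\le4d_k+2 .
\end{equation}
Write $X_{k+1}=m+u$. The definition of $m$ gives
\[
G(X_{k+1})=-u-\Gamma v(u)-A^{-1}Q^{1/2}\zeta .
\]
Here $\E\|u\|^2\le e\,\Tr\Sigma$, $\|\Gamma v(u)\|\le(\|u\|+\|m-\bar m\|)/24$ and $q_j/a_j^2\le\Gamma_j$. Since $L\,\Tr\Gamma\le1/24$, we conclude that
\begin{equation}\label{eq:G}
L\,\E\|G(X_{k+1})\|^2\le c(1+d_k).
\end{equation}
Also $\beta_j=G_j/\Gamma_j+r_j$, and $r_j\in L^2(\nu_{k+1})$ because $\widehat R\le e\,\Gs$. So $\beta_j\in L^2(\nu_{k+1})$.

\paragraph{Step 3: Integration by parts} By Lemma \ref{lem:comp} and \eqref{eq:logder}, the logarithmic derivative of $\widehat R$ along $e_j$ is $\beta_j+\zeta_j/\sqrt{q_j}-\partial_jw$, which is $\widehat R$-integrable. For a test field $\phi$, it follows that
\[
\sum_j\sqrt{q_j}\int(\partial_j\phi_j+\beta_j\phi_j)\,d\widehat R=-\int\langle\phi,\zeta\rangle\,d\widehat R+\sum_j\sqrt{q_j}\int\phi_j\,\partial_jw\,d\widehat R .
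\]
Average over $(X_k,Z_k)$. Bound the first term on the right by \eqref{eq:zeta}, and the second by Cauchy--Schwarz and Lemma \ref{lem:comp}. Lemma \ref{lem:dual} then gives
\[
\gamma I_\alpha(\nu_{k+1})\le\big(\sqrt{2d_k}+\sqrt{2e\gamma}\,\varepsilon_k\big)^2\le4d_k+4e\gamma\varepsilon_k^2 .
\]
By \eqref{eq:balance} and $12+4e<23$, this proves \eqref{eq:onestep}. Summing over $k$ proves \eqref{eq:main}.

\paragraph{Step 4: Cost and reversibility} Each centering iteration shrinks $\|m^{i+1}-m^i\|^2$ by a factor of at least $576$. The centering therefore uses at most $2+\frac16\log(1+3L\|m^1-m^0\|^2)$ evaluations. By \eqref{eq:first} and Lemma \ref{lem:acc}, iteration $k$ costs at most $c+\E\log(1+L\|G(X_k)\|^2)$ in expectation. For $k\ge1$ this is at most $c(1+d_{k-1})$, by \eqref{eq:G}. By \eqref{eq:balance}, $\sum_{k<N}d_k\le\KL_0+3N\gamma\varepsilon^2$, and the cost bound follows.

If $S_\theta=S_0$, then $w=0$ and $\widehat R=R_{Z_k}$. The chain is then the $x$-marginal of the two-block Gibbs sampler for $\post\otimes\mathsf K$, which is reversible. \qed

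\section{Proofs of the Remaining Statements}\label{app:cons}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
The $j$-th coordinate of $S(\tau,x)-S_0(x)$ is
\[
\frac{(e^\tau-1)p_j(p_j-1)}{1+(e^\tau-1)p_j}\,x_j .
\]
With $P=\sup_jp_j|p_j-1|$, this gives $\|C^{\alpha/2}r(x)\|\le\epsilon_\tau+2P\tau\|x\|$.

Since $\Phi_0$ is bounded below, Fernique's theorem provides $R_0$ with $\int e^{\|x\|^2/R_0^2}d\post\le e$. By \eqref{eq:DV}, $\E\|X_k\|^2\le R_0^2(1+\KL_k)$. In particular $X_0$ has a finite second moment. The map $G$ is Lipschitz and $\|m-X_k\|\le2\|m^1-m^0\|$. So by induction all iterates and centers have finite second moments, and $\varepsilon<\infty$.

For a fresh $u\sim\Gs$, Lemma \ref{lem:acc} gives
\[
\E\|m+u\|^2=\E\|m\|^2+\Tr\Sigma\le2\,\E\|X_{k+1}\|^2+(2e+1)\Tr\Sigma .
\]
We have $\Tr\Sigma\le2\,\Tr C$, and $\KL_{k+1}\le\KL_0+3N\gamma\varepsilon^2$ by \eqref{eq:balance}. With $B=8P^2(2R_0^2+13\,\Tr C)$, it follows that
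\[
\varepsilon^2\le2\epsilon_\tau^2+B\tau^2(1+\KL_0+3N\gamma\varepsilon^2).
\]
If $6BN\gamma\tau^2\le1$, then $\varepsilon^2\le4\epsilon_\tau^2+2B(1+\KL_0)\tau^2$. Insert this in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
We may assume that the right side is finite. Lemma \ref{lem:lsi} with $\ell_j=\lambda_j\le\lambda_j^\alpha$ gives $\KL_{k+1}\le\frac12e^bI_\alpha(\nu_{k+1})$. By \eqref{eq:onestep},
\[
\big(1+\tfrac12\gamma e^{-b}\big)\KL_{k+1}\le\KL_k+\tfrac{23}4\gamma\varepsilon_\infty^2 .
\]
Iterating gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:last}]
We may assume $\varepsilon_\infty<\infty$. Write $\rho_k=d\nu_k/d\post$ and $n=N-1$. Note that $\KL_0\le K$ and $\sum_{k<N}\eta_k\le3\mathcal K$. Step 1 is a discrete analogue of the speed limits of stochastic thermodynamics, which bound the rate of change of a law by its total entropy production; see \cite{nh}.

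\emph{Step 1: Consecutive laws are close.} Let $\mathsf P$ be the transition kernel of the chain. For measurable $f$ with $|f|\le1$, put $f_k=\mathsf P^{n-k}f$. For $k<n$, put $g_k(x,z)=f_k(x)-\int f_{k+1}\,dR_z$. Let $J_k$ be the law of $(X_k,Z_k)$. It has the same $z$-marginal as $J_k'$, so
\[
\int f\,d(\nu_N-\nu_{N-1})=\int f_k\,d(\nu_{k+1}-\nu_k)=\int g_k\,d(J_k'-J_k).
\]
Let $H_k^2=\int(\sqrt{dJ_k'}-\sqrt{dJ_k})^2$. Use $y-x=2\sqrt x(\sqrt y-\sqrt x)+(\sqrt y-\sqrt x)^2$ and $|g_k|\le2$, and sum over $k<n$:
\begin{equation}\label{eq:speed}
n\Big|\int f\,d(\nu_N-\nu_{N-1})\Big|\le2\Big(\sum_kH_k^2\Big)^{1/2}\Big(\sum_k\int g_k^2\,dJ_k\Big)^{1/2}+2\sum_kH_k^2 .
\end{equation}

Let $J_k^*(dx,dz)=R_z(dx)\,(\nu_k\mathsf K)(dz)$. By the chain rule and \eqref{eq:balance},
\[
\KL(J_k\|J_k^*)=\KL_k-\KL(\nu_k\mathsf K\|\post\mathsf K)\le\KL_k-\KL_{k+1}+\eta_k,\qquad\KL(J_k'\|J_k^*)\le\eta_k .
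\]
The squared Hellinger distance is at most the KL divergence. The triangle inequality therefore gives $\sum_kH_k^2\le2\KL_0+4\sum_k\eta_k\le c\mathcal K$.

By the inequalities of Jensen and Pinsker,
\[
\int g_k^2\,dJ_k\le2\,\E\big(f_{k+1}(X_{k+1})-f_k(X_k)\big)^2+4\eta_k .
\]
The sequence $f_k(X_k)$ is a martingale bounded by $1$, so these terms sum to at most $c\mathcal K$. Now \eqref{eq:speed} gives $\int|\rho_N-\rho_{N-1}|\,d\post\le c\mathcal K/N$.

\emph{Step 2: Second moments of the densities.} Given $u_t$, the variable $\langle r(m+u_t),\dot u_t\rangle$ is a centered Gaussian. Its variance is at most $2\gamma\varepsilon_\infty^2/(e^{2t}-1)$. This follows from \eqref{eq:cov}, because $b_j\le2q_j$, $a_j\ge1$, and $a/(e^{2at}-1)$ decreases in $a$. As in \cite{pisier}, Jensen's inequality with the probability density $\frac2\pi(e^{2t}-1)^{-1/2}$ gives
\[
\int e^{\pm w}\,d\Gs\le e^{\vartheta},\qquad\vartheta=\pi^2\gamma\varepsilon_\infty^2/4 .
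\]
Since $\widehat R\le e\,\Gs$ and $\cosh w-1\ge0$,
\[
\int\Big(\frac{d\widehat R}{dR_z}\Big)^2dR_z=\int e^{w}d\widehat R\int e^{-w}d\widehat R\le\Big(\int\cosh w\,d\widehat R\Big)^2\le\big(1+e(e^\vartheta-1)\big)^2\le e^{14\gamma\varepsilon_\infty^2}.
\]
Relative to the stationary exact chain, the trajectory $(X_0,Z_0,\dots,X_N)$ has density $\rho_0(X_0)$ times $N$ such ratios. By successive conditioning, its second moment is at most $e^{K+14N\gamma\varepsilon_\infty^2}$. Conditioning on $X_k$ gives $\int\rho_k^2\,d\post\le e^{14\mathcal K}$ for $k\le N$.

\emph{Step 3: The last entropy decrease.} Let $\bar\rho=\max(\rho_{N-1},\rho_N)$. On $\{\bar\rho>0\}$, put
\[
f=\int_0^1\log\big(t\rho_{N-1}+(1-t)\rho_N\big)\,dt .
\]
Then $\log\bar\rho-1\le f\le\log\bar\rho$ and
\[
\KL_{N-1}-\KL_N=\int f\,(\rho_{N-1}-\rho_N)\,d\post .
\]
Let $\tilde f$ be $f$ clipped to $[-B,B]$, with $B=14\mathcal K+\log N$. The inequality $y_+\le e^{y-1}$ gives $|f-\tilde f|\,\bar\rho\le e^{-B}(\bar\rho^2+1)$. By Step 2, the integral of the right side is at most $3/N$. Applying Step 1 to $\tilde f$, we obtain
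\[
\KL_{N-1}-\KL_N\le\frac{cB\mathcal K+3}{N}.
\]
Insert this in \eqref{eq:onestep} and use $\varepsilon_{N-1}^2\le\varepsilon_\infty^2\le\mathcal K/(N\gamma)$.
\end{proof}

\end{document}
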